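# Ranking Independent Additive Corruptions: Sharp Efficiency Limits for Energy-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model (EBM) can be trained by hiding each observation among $b$ independently corrupted copies of itself and maximizing the posterior probability of finding it. Zhang, Berrevoets and van der Schaar use this loss to learn representations for causal inference, and give a consistency result for every $b$. We determine how far the loss can be improved by choosing $b$ and the law of the additive noise. We measure asymptotic efficiency, relative to maximum likelihood, for fitting a linear term in the energy. Each observation receives one set of corruptions, and the data have a density on $\mathbb R^d$ with an exponential moment.

If the one-dimensional marginals have bounded kurtosis, the efficiency is $O(1/d)$, uniformly over $b$ and over all noise laws. For Gaussian data the optimum is $(c_*+o(1))/d$ as $d\to\infty$, with an explicit $c_*\approx0.48$, and a single corruption attains $c_*/d$. In fixed dimension, the efficiency can be brought arbitrarily close to one if and only if $d\le2$. The deficit is at least of order $b^{-1/2}$ for $d=1$ and $(\log b)^{-2/3}$ for $d=2$. A lattice noise attains both rates for triangular data, and attains them up to lower-order logarithmic factors for Gaussian data.

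## 1 Introduction

Noise contrastive estimation (NCE) fits an EBM without computing its partition function. It loses some statistical accuracy, and the usual remedy is to draw more noise. When the noise is independent of the data, the ranking form of NCE approaches the efficiency of maximum likelihood estimation (MLE) as the number of negative samples grows, under regularity conditions [Ma and Collins, 2018].

Good independent noise is hard to find in high dimensions. Zhang et al. [2022] instead corrupt each observation $b$ times and train the model to pick out the original from all $b+1$ points. Their aim is to reduce the dimension of the covariates before estimating treatment effects. Their consistency result allows any $b$ and gives no rate. It is natural to hope that enough corruptions, drawn from a well-chosen law, again recover MLE.

However, the corruptions are centered at the point they are meant to hide. Each new copy adds a candidate, but it also helps to locate the center without using the model. We show that the balance between these effects depends on the dimension in the same way as the recurrence of a random walk.

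**Contributions.** We study independent additive corruptions, drawn once per observation, and the estimation of a linear term in the energy. The data have a density and an exponential moment. The noise law is arbitrary: it may be singular, heavy-tailed, or tuned with knowledge of the true density.

1. Under bounded kurtosis, the asymptotic mean squared error exceeds that of MLE by a factor of order at least $d$, for every $b$. For Gaussian data we find the sharp constant as $d\to\infty$. To first order, no number of negatives does better than one (Propositions 3.1 and 3.2).
2. Full efficiency can be approached exactly when $d\le2$. We prove lower bounds on the deficit in these two dimensions and construct noise showing that they cannot be improved (Propositions 3.3, 4.1 and 4.2).
3. For the corruption of continuous features used by Zhang et al., the exact posterior loss with fixed $b\ge2$ and fixed corruption probability has efficiency exponentially small in $d$, again under bounded kurtosis (Proposition 6.1).

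## 2 Setup

We observe $n$ independent copies of a covariate vector $X$.

**Assumption 2.1 (Data).** $X$ has a Lebesgue density $p$ on $\mathbb R^d$, mean zero and covariance $I$, and $\mathbb E e^{t|X|}<\infty$ for some $t>0$.

**Assumption 2.2 (Noise).** Each observation $X$ receives $b\ge1$ copies $X+D_1,\dots,X+D_b$. The $D_a$ are independent of each other and of the data, and have a common law $\nu$.

The law $\nu$ is any Borel probability measure, and may depend on $p$ and $b$. The class of such laws is preserved by linear maps, so the normalization of $X$ loses no generality.

Shuffle $X$ and its copies uniformly into a *bag* $V=(V_0,\dots,V_b)$, and let $S$ be the position of $X$. Let $\sigma_a$ be the law of the shape $\Delta=(V_c-V_0)_{c=1}^b$ given $S=a$, and put $w_a=d\sigma_a/d\sum_c\sigma_c$. Given $S$, the shape is independent of $X$. Hence a model density $p_\theta$ gives the posterior
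$$
q_\theta(a\mid V)=\frac{p_\theta(V_a)\,w_a(\Delta)}{\sum_{c}p_\theta(V_c)\,w_c(\Delta)}. \tag{1}
$$
If $\nu$ has a density or is discrete, then $w_a\propto\prod_{c\ne a}\nu(V_c-V_a)$, which is the formula of Zhang et al. The ranking estimator $\hat\theta_n$ maximizes the sum of $\log q_\theta(S\mid V)$ over the $n$ bags.

The following standard fact identifies the quantity to be studied. Proofs of all propositions are in Appendix A.

**Proposition 2.3.** *Let $p_\theta(x)\propto p(x)e^{\theta^\top s(x)}$, where $|s(X)|$ has an exponential moment. If $J_s=\mathbb E\operatorname{Cov}(s(X)\mid V)$ is nonsingular, then $\sqrt n\,\hat\theta_n\to\mathcal N(0,J_s^{-1})$ in law.*

We take $s(x)=x$, for which MLE has asymptotic covariance $I$.

**Definition 2.4 (Efficiency).** Let $J=\mathbb E\operatorname{Cov}(X\mid V)$. The efficiency is
$$
\operatorname{eff}(b,\nu)=d/\operatorname{tr}(J^{-1}),
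$$
and is zero if $J$ is singular.

Thus $n\to\infty$ is always the first limit taken. With $\eta=\mathbb E|\mathbb E[X\mid V]|^2=d-\operatorname{tr}J$, we have $(1-\eta)I\preceq J\preceq I$ and
$$
1-\eta\le\operatorname{eff}(b,\nu)\le \operatorname{tr}(J)/d=1-\eta/d. \tag{2}
$$

**Why a linear term?** The model of Zhang et al. has a representation $f:\mathbb R^d\to\mathbb R^k$ and a fixed orthogonal matrix $B$. Each coordinate of $B^\top f$ is an energy, trained on its own $n/k$ observations. Suppose the learner is told the whole representation apart from a linear map:
$$
f_\Theta(x)=-B\{\mathbf 1\log p(x)+\Theta x\},\qquad\Theta\in\mathbb R^{k\times d}.
$$
Their notion of identifiability ignores additive constants, so the natural error is $\min_C\mathbb E_X|f_{\hat\Theta}(X)-f_0(X)-C|^2=\|\hat\Theta\|_F^2$. The $k$ fits decouple, and $n$ times this error has a limit law with mean $k^2d/\operatorname{eff}(b,\nu)$.

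Enlarging the exponential family cannot reduce the error. The corresponding mean for one energy is $\operatorname{tr}\{\operatorname{Cov}(s)J_s^{-1}\}$. If $s$ contains $x$, this is at least $\operatorname{tr}(J^{-1})$, as one sees by extending $x$ to an orthonormal basis and taking a Schur complement.

## 3 Lower bounds

The data enter our first bound through one number. With $0/0=0$, define
$$
g(h)=\frac12\sup_{\lambda>0}\int\frac{p(x)\,p(x+h)}{\lambda p(x)+\lambda^{-1}p(x+h)}\,dx,
\qquad \gamma=\sup_h|h|^2g(h).
$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, $\gamma^2\le\sup_{|e|=1}\mathbb E(e^\top X)^4$, and the following hold for every $\nu$.*

*(i) There is a subspace $E$ of dimension at most two such that $\operatorname{tr}(\Pi J\Pi)\le41\gamma$ for every $b$, where $\Pi$ projects onto $E^\perp$. In particular, $\operatorname{eff}(b,\nu)\le(2+41\gamma)/d$.*

*(ii) For every $b$ and every integer $r$ with $81<r<d$,*
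$$
\operatorname{eff}(b,\nu)\le\frac{\gamma}{d\,(1-r/d)^2\,(1-3r^{-1/4})}.
$$

An observation carries $d$ units of Fisher information. Under bounded kurtosis, part (i) says that the ranking task keeps a bounded number of them, however large the bag is. Part (ii) gives the exact asymptotic constant for Gaussian data. Let $Z\sim\mathcal N(0,1)$ and
$$
c_*=\max_{t>0}\ t^2e^{-t^2/2}\,\mathbb E\operatorname{sech}(tZ),
$$
and let $t_*$ be a maximizer. Numerically, $c_*\approx0.48$ and $t_*\approx1.2$.

**Proposition 3.2.** *Let $X\sim\mathcal N(0,I)$. Under Assumption 2.2, for an absolute constant $C$,*
$$
\frac{c_*}{d}\le\sup_{b,\nu}\operatorname{eff}(b,\nu)\le(1+Cd^{-1/5})\frac{c_*}{d}.
$$
*The value $c_*/d$ is attained by $b=1$ with $\nu$ uniform on $\{\pm2t_*e_1,\dots,\pm2t_*e_d\}$.*

The mechanism is as follows. Let $\nu_h$ be $\nu$ translated by $h$, and let
$$
\rho(h)=\int\sqrt{d\nu\,d\nu_h}
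$$
be their Hellinger affinity. A copy at displacement $h$ can pass for the original only if the other $b-1$ copies could have been centered there. The effective number of competitors is therefore at most $b\int\rho^{b-1}d\nu$. For this to be large, $\nu$ must put much of its mass on translations that nearly preserve $\nu$. We prove that this is possible only inside a subspace of low dimension. Outside a subspace of dimension less than $r$, the effective number is at most $1+O(r^{-1/4})$ as $r\to\infty$.

Our second bound concerns fixed dimension.

**Proposition 3.3.** *Under Assumptions 2.1 and 2.2, there is $c>0$, depending only on $p$, such that for all $b$ and $\nu$,*
$$
1-\operatorname{eff}(b,\nu)\ \ge\ c\cdot
\begin{cases}
b^{-1/2},&d=1,\\
(\log(b+1))^{-2/3},&d=2,\\
1,&d\ge3.
\end{cases}
$$

## 4 Method

We now construct noise for $d\le2$. Put $N=b+1$. The parameters are a spacing $\epsilon>0$ and a level $m\in[1,\sqrt N]$.

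**Step 1.** We choose a cloud whose center is hard to locate. On $\mathbb Z^d$, let
$$
\varphi_L(z)=\Big(1-\frac{|z|}{L}\Big)_+\quad(d=1),\qquad
\varphi_L(z)=\Big(1-\frac{\log(1+|z|)}{\log L}\Big)_+\quad(d=2).
$$
The sum $\sum_z\varphi_L(z)^2$ is continuous in $L$, equals one at $L=d$, and tends to infinity. Choose $L\ge d$ so that it equals $N/m$. Then $\omega=m\varphi_L^2/N$ is a probability distribution with $N\omega(0)=m$.

**Step 2.** We make room for the clean point. Let $D/\epsilon$ have the law
$$
(N\omega-\delta_0)/b. \tag{3}
$$
The expected number of bag points at each site then agrees with that of $N$ independent draws from $\omega$.

**Proposition 4.1.** *Let $d\le2$. There are laws $\nu^{(b)}$ of the form (3), not depending on the data distribution, such that $J_s\to\operatorname{Cov}(s(X))$ as $b\to\infty$, for every Lebesgue density $p$ and every square-integrable statistic $s$.*

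So one noise sequence approaches the efficiency of MLE in every fixed family of Proposition 2.3 with nonsingular $\operatorname{Cov}(s(X))$. Together with Proposition 3.3, this shows that for every $p$ satisfying Assumption 2.1,
$$
\sup_{b,\nu}\operatorname{eff}(b,\nu)=1\quad\Longleftrightarrow\quad d\le2 .
$$

**Proposition 4.2.** *For $b\ge3$ and suitable $m$ and $\epsilon$, the noise (3) makes $1-\operatorname{eff}(b,\nu)$ at most an absolute constant times the following.*

| Independent coordinates of $X$ | $d=1$ | $d=2$ |
|---|---|---|
| Symmetric triangular on $[-\sqrt6,\sqrt6]$ | $b^{-1/2}$ | $(\log b)^{-2/3}$ |
| Standard Gaussian | $(\log b/b)^{1/2}$ | $(\log\log b/\log b)^{2/3}$ |

The first row matches Proposition 3.3 up to constants.

## 5 Related works

Earlier work in three areas is relevant.

**Efficiency of NCE.** Gutmann and Hyvärinen [2012] and Ma and Collins [2018] analyze noise that is independent of the data. Chehab et al. [2022] optimize such noise, and Lee et al. [2023] show that moment-matched Gaussian noise can be exponentially inefficient. Ceylan and Gutmann [2018] introduced conditional NCE, in which each corruption is compared separately with its original; see also Olmin et al. [2024] and Ryu et al. [2024]. The loss of Zhang et al. [2022] ranks all corruptions jointly and is not covered by these analyses. We know of no earlier efficiency bound for it that is uniform in $b$ and $\nu$.

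**Multiproposal sampling.** Drawing a bag and then resampling from (1) is a Markov chain of the kind proposed by Tjelmeland [2004]. Its expected squared jump is $2\operatorname{tr}J$. For well-conditioned log-concave targets and isotropic Gaussian proposals, Pozza and Zanella [2024] bound the spectral gap by $O((\log b+\log d)^2/d)$. They allow dependent proposals and any reversible selection rule. For independent proposals and the rule (1), Proposition 3.1 bounds the gap by $(2+41\gamma)/d$. This has no dependence on $b$, holds for every proposal law, and needs no log-concavity. Glatt-Holtz et al. [2026] study multiproposal chains in the limit of infinitely many proposals.

**Recurrence and geometry.** A threshold between dimensions two and three also governs Stein's phenomenon, which Brown [1971] connected with recurrence, and the detection of a deleted point in a Gaussian-perturbed lattice [Peres and Sly, 2014]. Our logarithmic cutoff and radial vector field are the classical certificates of recurrence and transience; see Lyons [1983]. Bounding an affinity with a positive superharmonic function is the familiar Schur test, or ground-state argument. We combine it with Auerbach's maximal-determinant basis and with John's ellipsoid, applied to the translations that nearly preserve the noise.

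## 6 Examples

### 6.1 Coordinatewise corruption

Zhang et al. corrupt each continuous feature with probability $\beta\in(0,1]$ by adding standard Gaussian noise. When all features are continuous, this is $\nu=\{(1-\beta)\delta_0+\beta\mathcal N(0,1)\}^{\otimes d}$.

**Proposition 6.1.** *Under Assumptions 2.1 and 2.2, this noise satisfies*
$$
\operatorname{eff}(b,\nu)\le\gamma\, b\,\kappa\,(1-\beta+\kappa)^{d-1},\qquad\kappa=2\beta^b/\sqrt{b+3}.
$$

For $b\ge2$ we have $\kappa<\beta$, so the bound decays exponentially in $d$. At $(d,b,\beta)=(100,10,1/2)$, one of their reported settings, it is below $10^{-32}\gamma$.

This statement concerns the exact posterior (1), which takes account of ties between uncorrupted coordinates. Multiplying point masses and densities as though they shared a reference measure ignores that evidence and defines a different criterion. We make no claim about that criterion or about their empirical results.

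### 6.2 Several bags per observation

One may also draw $M$ bags per observation, conditionally independently, and add their losses. Define the efficiency as before from the asymptotic covariance.

**Proposition 6.2.** *Under Assumption 2.1, if $J$ is nonsingular, the efficiency with $M$ bags is at most $M\operatorname{eff}(b,\nu)$. For $X\sim\mathcal N(0,I)$ and the pairs of Proposition 3.2, it is at least $\{d/(c_*M)+t_*^2/c_*^2\}^{-1}$.*

For Gaussian data, constant efficiency therefore requires order $d$ bags, whatever their size, and order $d$ pairs suffice. A budget of $d$ negatives gives constant efficiency when spent on separate pairs, as in Ceylan and Gutmann [2018]. It gives $O(1/d)$ when spent on one bag.

## 7 Conclusions

Ranking an observation against its own independent additive corruptions behaves very differently from ranking it against independent noise. For a linear energy term, with one bag per observation, the efficiency of MLE can be approached only on the line and in the plane. For Gaussian data in high dimensions, one negative is asymptotically optimal.

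Our bounds concern the learnt energy and representation, rather than downstream treatment-effect error. They do not cover categorical replacement, dependent copies, or noise whose law varies with $X$. The exact optimum in a fixed dimension $d\ge3$ remains open, as does the need for the extra logarithms in the Gaussian row of Proposition 4.2.

## A Proofs

We write $q=q_0$ for the true posterior and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Two supporting lemmas are proved in Section A.7.

### A.1 Proof of Proposition 2.3

Up to a term free of $\theta$, the criterion for one bag is
$$
\theta^\top s(X)-\log\mathbb E[e^{\theta^\top s(X)}\mid V].
$$
It is concave. At zero, its gradient $s(X)-\mathbb E[s(X)\mid V]$ has mean zero and covariance $J_s$, and its expected Hessian is $-J_s$.

Suppose $\mathbb Ee^{t|s|}<\infty$ and $|\theta|\le t/8$. By Jensen's inequality, $1/\mathbb E[e^{\theta^\top s}\mid V]\le\mathbb E[e^{-\theta^\top s}\mid V]$. Hence the first three derivatives of the logarithmic term are bounded by a constant times $\mathbb E[e^{t|s|/4}\mid V]^2$, which is square-integrable. We may therefore differentiate under the expectation.

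For a concave criterion with locally square-integrable gradient and nonsingular population Hessian, the maximizer is asymptotically normal with the sandwich covariance [Niemiro, 1992]. Here that covariance is $J_s^{-1}J_sJ_s^{-1}=J_s^{-1}$. ∎

### A.2 Proof of Proposition 3.1

**Step 1.** We bound $\gamma$. The arithmetic–geometric mean inequality gives $g(h)\le\frac14\int\sqrt{p(x)p(x+h)}\,dx$. With $e=h/|h|$, we have $|h|^2\le2(e^\top x)^2+2(e^\top(x+h))^2$. Applying Cauchy–Schwarz to each term gives $|h|^2g(h)\le\{\mathbb E(e^\top X)^4\}^{1/2}$.

**Step 2.** We prove, with $\rho^0=1$, that
$$
J\preceq b\int g(h)\,\rho(h)^{b-1}\,hh^\top\,\nu(dh). \tag{4}
$$
Start from
$$
\operatorname{Cov}(X\mid V)=\tfrac12\sum_{a\ne c}q(a\mid V)\,q(c\mid V)\,(V_c-V_a)(V_c-V_a)^\top .
$$
Inside an expectation we can replace $q(a\mid V)$ by $\mathbf 1\{S=a\}$. By symmetry, with $h=V_1-V_0$,
$$
J=\tfrac b2\,\mathbb E[q(1\mid V)\,hh^\top\mid S=0]. \tag{5}
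$$
Given $S=0$, the point $V_0\sim p$ is independent of $\Delta\sim\sigma_0$, and $w_0>0$ almost surely. Keep only two terms in the denominator of (1) and integrate over $V_0$:
$$
\tfrac12\,\mathbb E[q(1\mid V)\mid\Delta,S=0]
\le\frac12\int\frac{p(x)p(x+h)\,w_1}{p(x)w_0+p(x+h)w_1}\,dx
\le g(h)\sqrt{w_1/w_0}.
$$
The last step takes $\lambda=\sqrt{w_0/w_1}$ and is trivial if $w_1=0$. It follows that $J\preceq b\int g(h)hh^\top\sqrt{d\sigma_0\,d\sigma_1}$.

Under $\sigma_0$, the coordinates of $\Delta$ are independent with law $\nu$. Under $\sigma_1$, the first coordinate $h$ has the reflected law $\check\nu$, and given $h$ the others are independent with law $\nu_h$. Integrating out these others, the $h$-marginal of $\sqrt{d\sigma_0\,d\sigma_1}$ is
$$
\rho(h)^{b-1}\sqrt{d\nu\,d\check\nu}\le\tfrac12\rho(h)^{b-1}(d\nu+d\check\nu).
$$
Both $g$ and $\rho$ are even, so (4) follows.

**Step 3.** For $0\le t<1$ let $A_t=\{h:\rho(h)\ge1-t\}$. Put $C_3=41$, and $C_r=(1-3r^{-1/4})^{-1}$ for $r>81$. Fix one of these values of $r$. Lemma A.2 states that $\nu(A_t)\le C_rt$ whenever $A_t$ spans at least $r$ dimensions.

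The spans of the $A_t$ are nested, and $A_0=\{0\}$. Let $E$ be the largest of these spans whose dimension is less than $r$. For each $t$, either $A_t\subset E$ or the lemma applies. So $\nu(A_t\setminus E)\le C_rt$ for all $t$. For $b\ge2$,
$$
b\int_{\mathbb R^d\setminus E}\rho^{b-1}d\nu
=b(b-1)\int_0^1(1-t)^{b-2}\,\nu(A_t\setminus E)\,dt\le C_r,
$$
because $b(b-1)\int_0^1t(1-t)^{b-2}dt=1$. The same bound is immediate for $b=1$. Since $\Pi h=0$ on $E$, inequality (4) gives
$$
\operatorname{tr}(\Pi J\Pi)\le C_r\gamma .
$$

Taking $r=3$ and using $J\preceq I$ and (2) proves (i). For (ii), assume $J$ is nonsingular and let $f_1,\dots,f_{d'}$ be an orthonormal basis of $E^\perp$, where $d'>d-r$. Two applications of Cauchy–Schwarz give
$$
\operatorname{tr}(J^{-1})\ge\sum_i\frac1{f_i^\top Jf_i}\ge\frac{(d-r)^2}{C_r\gamma}.\qquad∎
$$

### A.3 Proof of Proposition 3.2

Substituting $x=y-h/2$ in the definition of $g$ gives
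$$
g(h)=\tfrac14e^{-|h|^2/8}\sup_{\lambda>0}\mathbb E\operatorname{sech}(|h|Z/2+\log\lambda).
$$
The superlevel sets of $\operatorname{sech}$ are centered intervals, and shifting such an interval decreases its Gaussian measure. So the supremum is attained at $\lambda=1$, and $\gamma=c_*$.

For large $d$, the upper bound is Proposition 3.1(ii) with $r=\lceil d^{4/5}\rceil$. The remaining dimensions are absorbed in $C$, since $\operatorname{eff}\le1$.

For $b=1$ and symmetric $\nu$ we have $w_0=w_1$, so (5) gives $J=\int g(h)hh^\top\nu(dh)$. For the stated noise this equals $(c_*/d)I$. ∎

### A.4 Proof of Proposition 3.3

Here $\lesssim$ hides constants depending only on $p$, and hence on $d$. By (2) it suffices to bound $\eta$ from below. For any square-integrable scalar or vector statistic $T$ of the bag, conditioning on $V$ and applying Cauchy–Schwarz gives
$$
\|\mathbb E[TX^\top]\|_F^2\le\eta\;\mathbb E|T-\mathbb ET|^2. \tag{6}
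$$
Let $\Lambda=\delta_0+b\nu$. For bounded $\psi$ write $T_\psi=\sum_a\psi(V_a)$ and $\Lambda\psi(x)=\int\psi(x+y)\Lambda(dy)$. Given $X=x$, the statistic $T_\psi$ has mean $\Lambda\psi(x)$ and total variance at most $\Lambda(|\psi|^2)(x)$.

For a radius $R\ge1$ to be fixed below, put
$$
\ell=\sup_z\Lambda\{y:|y-z|\le R\}\ \ge1 .
$$
Step 1 shows that a large $\ell$ reveals the position of the cloud. Step 2 shows that a small $\ell$ exposes the clean point.

**Step 1.** Let $F(y)=y(1+|y|^2)^{-d/2}$. Then
$$
\operatorname{div}F=d(1+|y|^2)^{-d/2-1},\quad |F|\le C_d(1+|y|)^{1-d},\quad|\nabla^2F|\le C_d(1+|y|)^{-d-1}.
$$
Choose $z$ whose ball of radius $R$ has $\Lambda$-mass at least $\ell/2$, and set $\psi(y)=RF((y-z)/R)$. Expand
$$
\Lambda\psi(x)=\Lambda\psi(0)+Ax+e(x),\qquad A=\int\nabla\psi\,d\Lambda .
$$
The divergence is positive everywhere and bounded below on the chosen ball. This bounds $\operatorname{tr}A$ from below and gives $\|A\|_F\ge c_d\ell$. Cover $\mathbb R^d$ by cubes of diameter $R$, each of mass at most $\ell$, and sum the bound on $\nabla^2F$. This gives $|e(x)|\le C_d'\ell|x|^2/R$.

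Fix $R$, depending only on $d$ and $\mathbb E|X|^4$, so that $\|e(X)\|_{L^2}\le c_d\ell/2\le\|A\|_F/2$. The coordinates of $X$ are orthonormal, so Bessel's inequality yields
$$
\|\mathbb E[T_\psi X^\top]\|_F=\|A+\mathbb E[e(X)X^\top]\|_F\ge\|A\|_F/2 .
$$
Also $\mathbb E|T_\psi-\mathbb ET_\psi|^2\le\frac94\|A\|_F^2+W$, where $W=\sup_x\Lambda(|\psi|^2)(x)$. Hence (6) gives $\eta\gtrsim\min\{1,\ell^2/W\}$. We bound $W$ in each dimension.

- For $d=1$, $\psi$ is bounded and $W\lesssim b$.
- For $d=2$, the cubes within distance $\sqrt{b+1}$ of $z-x$ contribute $O(\ell\log(b+1))$. The rest contributes $O(1)$, because $\Lambda$ has total mass $b+1$.
- For $d\ge3$, the function $(1+|y|)^{2-2d}$ is summable over the cubes, and $W\lesssim\ell$.

Since $\ell\ge1$, this proves the proposition for $d\ge3$. It also gives
$$
\eta\gtrsim\min\{1,\ell^2/b\}\quad(d=1),\qquad
\eta\gtrsim\min\{1,\ell/\log(b+1)\}\quad(d=2). \tag{7}
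$$

**Step 2.** We show that, for a constant $c_0>0$ depending only on $p$,
$$
\ell\le c_0b\quad\Longrightarrow\quad\eta\gtrsim\ell^{-2}. \tag{8}
$$
For each fixed Schwartz function $\psi$, the covering above gives $\sup_x\Lambda|\psi|(x)\lesssim\ell$, and hence $\mathbb ET_\psi^2\lesssim\ell^2$. These bounds are uniform over translates of $\psi$. All Schwartz functions used below depend only on $p$.

Since $\mathbb EX=0$,
$$
\mathbb E[Xe^{i\xi^\top X}]=iK(\xi)\xi,\qquad K(\xi)=\int_0^1\mathbb E[XX^\top e^{it\xi^\top X}]\,dt .
$$
The matrix $K$ is smooth and $K(0)=I$, so it is invertible on some ball $|\xi|<\delta$. Take a nonzero real function $\phi(y)=\int\hat\phi(\xi)e^{i\xi^\top y}d\xi$, with $\hat\phi$ smooth and compactly supported in $|\xi|<\delta/2$.

The function $y\mapsto\mathbb E[X\phi(X+y)^2]$ has transform $i\widehat{\phi^2}(\xi)K(\xi)\xi$, which is not identically zero. After translating $\phi$, we may therefore assume
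$$
c_1:=|\mathbb E[X\phi(X)^2]|>0 .
$$

Define the real matrix-valued Schwartz function $\Psi(y)=\int K(\xi)^{-1}\hat\phi(\xi)e^{i\xi^\top y}d\xi$. It satisfies $\mathbb E[\Psi(y+X)X]=\nabla\phi(y)$. For $v=\Lambda\phi$ we obtain $\nabla v(x)=\mathbb E[T_{\Psi(x+\cdot)}X]$. Applying (6) to each entry of $\Psi$,
$$
\sup_x|\nabla v(x)|\lesssim\zeta:=\ell\sqrt\eta. \tag{9}
$$
If $\zeta>c_0$, the conclusion of (8) holds. So assume $\zeta\le c_0\le1$.

Consider $U=(T_\phi-v(0))^2-T_{\phi^2}$. Given $X$, the clean point contributes to the mean of $T_{\phi^2}$ but not to the variance of $T_\phi$:
$$
\operatorname{Var}(T_\phi\mid X=x)=\Lambda(\phi^2)(x)-\phi(x)^2-(v(x)-\phi(x))^2/b .
$$
Therefore
$$
\mathbb E[U\mid X=x]=-\phi(x)^2+(v(x)-v(0))^2-(v(x)-\phi(x))^2/b .
$$
By (9) and $|v|\lesssim\ell$,
$$
(v(x)-v(0))^2\lesssim\zeta^2|x|^2,\qquad
|(v(x)-\phi(x))^2-v(0)^2|\lesssim\ell(1+|x|).
$$
Constants are uncorrelated with $X$, so $|\mathbb E[XU]|\ge c_1-C\zeta^2-C\ell/b$. This is at least $c_1/2$ when $c_0$ is small enough.

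The fourth moment formula for independent sums gives
$$
\mathbb E[(T_\phi-v(X))^4\mid X]\le3\{\Lambda(\phi^2)(X)\}^2+16\Lambda(\phi^4)(X)\lesssim\ell^2 .
$$
Also $\mathbb E(v(X)-v(0))^4\lesssim1$ by (9), and $\mathbb ET_{\phi^2}^2\lesssim\ell^2$. Thus $\mathbb EU^2\lesssim\ell^2$, and (6) proves (8).

**Step 3.** If $\ell>c_0b$, then (7) gives $\eta\gtrsim1$. Otherwise both (7) and (8) apply. For $d=1$, use (7) when $\ell\ge b^{1/4}$ and (8) when $\ell<b^{1/4}$. For $d=2$, split in the same way at $\ell=(\log(b+1))^{1/3}$. ∎

### A.5 Proof of Propositions 4.1 and 4.2

**Step 1.** We compare bags with different centers. Let
$$
\mathcal E=N\max_iH^2(\omega,\omega_{e_i})=m\max_i\sum_z\{\varphi_L(z+e_i)-\varphi_L(z)\}^2 .
$$
For $d=1$ the sum is $O(1/L)$. For $d=2$ the increments are $O(1/((1+|z|)\log L))$ and vanish for $|z|>L$, so the sum is $O(1/\log L)$. Since $\sqrt N\le N/m\le(2L+1)^d$ and $L\ge d$,
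$$
\mathcal E\lesssim m^2/N\quad(d=1),\qquad\mathcal E\lesssim m/\log N\quad(d=2). \tag{10}
$$

Let $Q_x$ be the law of $V$ given $X=x$. Let $P_x$ be the law of $N$ independent points $x+\epsilon z$ with $z\sim\omega$. Lemma A.3 gives $H^2(Q_x,P_x)\le e/m^2$.

If $x-x'=\epsilon z$ with $z\in\mathbb Z^d$, subadditivity of $H^2$ over products and the triangle inequality for $H$ give $H^2(P_x,P_{x'})\le\|z\|_1^2\mathcal E$. For such $x,x'$,
$$
H^2(Q_x,Q_{x'})\lesssim m^{-2}+\mathcal E|x-x'|^2/\epsilon^2. \tag{11}
$$

**Step 2.** We bound the lost information. Center $s$ so that $\mathbb Es(X)=0$. Let $Y=X\bmod\epsilon\mathbb Z^d$, which is a function of $V$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Put $T=\mathbb E[s\mid V]-\mathbb E[s\mid Y]$, and write $Q_xT$ for its mean under $Q_x$. Then
$$
\mathbb E|T|^2=\mathbb E\langle s(X)-\mathbb E[s\mid Y],\,T\rangle
=\tfrac12\mathbb E\langle s(X)-s(X'),\,Q_XT-Q_{X'}T\rangle .
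$$
Cauchy–Schwarz gives
$$
|Q_xT-Q_{x'}T|\le H(Q_x,Q_{x'})\,(2Q_x|T|^2+2Q_{x'}|T|^2)^{1/2}.
$$
Substitute this, apply Cauchy–Schwarz again, and cancel $(\mathbb E|T|^2)^{1/2}$. Adding the orthogonal part $\mathbb E[s\mid Y]$, we obtain
$$
\operatorname{tr}\{\operatorname{Cov}(s)-J_s\}
\le\mathbb E|\mathbb E[s\mid Y]|^2+\mathbb E\big[|s(X)-s(X')|^2H^2(Q_X,Q_{X'})\big]. \tag{12}
$$

**Step 3.** For Proposition 4.1 and $b\ge2$, take $m=(\log N)^{1/3}$ and $\epsilon=(\log N)^{-1/6}$. By (10) and (11), $H^2(Q_X,Q_{X'})\to0$ in probability. It is bounded by two, and $|s(X)-s(X')|^2$ is uniformly integrable because both marginals equal $p$. So the second term of (12) tends to zero.

For the first term, let $\Sigma_\epsilon\psi(y)=\epsilon^d\sum_z\psi(y+\epsilon z)$. This is a contraction from $L^1(\mathbb R^d)$ to $L^1$ of the uniform law on $[0,\epsilon)^d$. We have $\|\Sigma_\epsilon\psi-\int\psi\|_1\to0$ for continuous compactly supported $\psi$, and hence for all integrable $\psi$. Therefore
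$$
\mathbb E|\mathbb E[s\mid Y]|=\|\Sigma_\epsilon(sp)\|_1\to0 .
$$
The variables $|\mathbb E[s\mid Y]|^2$ are uniformly integrable, so the convergence also holds in $L^2$. Since $\operatorname{Cov}(s)-J_s\succeq0$, this proves Proposition 4.1.

**Step 4.** For Proposition 4.2 we may assume $b$ is large. Taking $s(x)=x$ in (12) and using (2) and (11),
$$
1-\operatorname{eff}\le\eta\lesssim\mathbb E|\mathbb E[X\mid Y]|^2+m^{-2}+\mathcal E/\epsilon^2 .
$$

For triangular data take $\epsilon=\sqrt6$. Given $Y_i=y$, the coordinate $X_i$ equals $y$ with probability $1-y/\epsilon$ and $y-\epsilon$ otherwise. Hence $\mathbb E[X\mid Y]=0$. By (10), the choices $m=N^{1/4}$ for $d=1$ and $m=(\log N)^{1/3}$ for $d=2$ give the first row.

For Gaussian data, Poisson summation gives $\mathbb E[X_i\mid Y]=-\vartheta'(Y_i)/\vartheta(Y_i)$, where
$$
\vartheta(y)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/\epsilon^2}\cos(2\pi jy/\epsilon).
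$$
So $|\mathbb E[X\mid Y]|^2\lesssim e^{-1/\epsilon^2}$ for $\epsilon\le1$. For $d=1$ take $\epsilon^{-2}=\log N$ and $m=(N/\log N)^{1/4}$. For $d=2$ take $\epsilon^{-2}=\log\log N$ and $m=(\log N/\log\log N)^{1/3}$. These give the second row. ∎

### A.6 Proof of Propositions 6.1 and 6.2

For Proposition 6.1, the affinity factors over coordinates. The factor is $1$ if $h_i=0$. Otherwise only the Gaussian parts overlap, and it is $\beta e^{-h_i^2/8}$. Since $\mathbb Ee^{-(b-1)Z^2/8}=2/\sqrt{b+3}$, inequality (4) gives
$$
\operatorname{tr}J\le\gamma b\int_{h\ne0}\rho^{b-1}d\nu
=\gamma b\{(1-\beta+\kappa)^d-(1-\beta)^d\}.
$$
The claim follows from the mean value theorem and (2).

For Proposition 6.2, let $\xi=X-\mathbb E[X\mid V]$ and $\Gamma=\operatorname{Cov}(\mathbb E[\xi\mid X])$. The argument of Section A.1, applied to the average over the bags, gives the asymptotic covariance
$$
M^{-1}J^{-1}+(1-M^{-1})J^{-1}\Gamma J^{-1}.
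$$
Dropping the second term proves the upper bound on the efficiency.

For the Gaussian pairs, $\xi=-D\,p(X+D)/\{p(X)+p(X+D)\}$. The $i$th coordinate of $\mathbb E[\xi\mid X]$ depends only on $X_i$ and is at most $t_*/d$ in absolute value. Hence $\Gamma\preceq(t_*/d)^2I$. Substituting $J=(c_*/d)I$ finishes the proof. ∎

### A.7 Supporting lemmas

**Theorem A.1 [John, 1948].** *Let $A$ be a compact symmetric set spanning an $r$-dimensional real vector space. There are a linear isomorphism $L$ onto $\mathbb R^r$ and a finitely supported symmetric probability measure $\mu$ on $A$ such that $|Lh|\le1$ on $A$, $|Lh|=1$ on the support of $\mu$, and $\int(Lh)(Lh)^\top\mu(dh)=I/r$.*

We also use the Green function $G$ of simple random walk on $\mathbb Z^3$. It is positive, its average over the six neighbors of $z$ is $G(z)-\mathbf 1\{z=0\}$, and $G(0)=1.5163\ldots$ [Watson, 1939].

**Lemma A.2.** *Let $\nu$ be a probability measure on $\mathbb R^d$, let $0\le t<1$, and suppose $A_t=\{h:\rho(h)\ge1-t\}$ spans at least $r$ dimensions. If $r\ge3$, then $\nu(A_t)\le41t$. If $r>81$, then $(1-3r^{-1/4})\,\nu(A_t)\le t$.*

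*Proof.* The affinity $\rho(h)$ is the infimum of $\frac12\int\{\psi(x)+1/\psi(x+h)\}\nu(dx)$ over continuous $\psi$ bounded away from zero and infinity. So $\rho$ is upper semicontinuous. Splitting its defining integral at the ball of radius $|h|/2$ gives $\rho(h)\le2\nu\{|x|\ge|h|/2\}^{1/2}$. Hence $A_t$ is compact. It is symmetric because $\rho$ is even.

Let $u$ be any positive measurable function. The arithmetic–geometric mean inequality with weight $u(x-h)/u(x)$ gives
$$
\rho(h)\le\int\frac{u(x-h)+u(x+h)}{2u(x)}\,\nu(dx).
$$
Averaging over a finitely supported symmetric probability measure $\mu$ on $A_t$,
$$
1-t\le\int R\,d\nu,\qquad R(x)=\int\frac{u(x+h)}{u(x)}\,\mu(dh). \tag{13}
$$
We make two choices of $(u,\mu)$.

**Step 1.** Suppose $r\ge3$. Take a linear map $L:\mathbb R^d\to\mathbb R^3$ such that $LA_t$ spans $\mathbb R^3$. Choose $h_1,h_2,h_3\in A_t$ maximizing $|\det(Lh_1,Lh_2,Lh_3)|$, and change coordinates in $\mathbb R^3$ so that $Lh_i=e_i$. Cramer's rule gives $LA_t\subset[-1,1]^3$.

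Let $\mu$ be uniform on $\{\pm h_1,\pm h_2,\pm h_3\}$. For $z\in\mathbb Z^3$, let $u(x)=G(\lfloor Lx\rfloor-z)$, with the floor taken coordinatewise. Then $R(x)=1-\mathbf 1\{\lfloor Lx\rfloor=z\}/G(0)$, and (13) gives
$$
\nu\{x:\lfloor Lx\rfloor=z\}\le G(0)\,t .
$$
Summing over $z\in\{-1,0,1\}^3$ yields $\nu(A_t)\le27G(0)t\le41t$.

**Step 2.** Suppose $r>81$. The claim becomes stronger as $r$ grows, so we may assume that the span has dimension exactly $r$. Take $L$ and $\mu$ from Theorem A.1, and extend $L$ linearly to $\mathbb R^d$. Set
$$
u(x)=(1+|Lx|^2)^{-\alpha},\qquad\alpha=\tfrac34\log(r/8)>1 .
$$
Fix $x$, and put $a=2+|Lx|^2$ and $y=2\langle Lx,Lh\rangle/a$ with $h\sim\mu$. Then
$$
R(x)=(1-1/a)^\alpha\,\mathbb E(1+y)^{-\alpha}.
$$
The variable $y$ is symmetric, $|y|\le2^{-1/2}$, and $\mathbb Ey^2=4|Lx|^2/(ra^2)\le4/(ra)$.

The even part of $(1+y)^{-\alpha}$ is a power series in $y^2$ with nonnegative coefficients and constant term one. Comparing with its value at $y=2^{-1/2}$, it is at most $1+2y^2(2+\sqrt2)^\alpha$. Since $2+\sqrt2<e^{4/3}$, we have $(2+\sqrt2)^\alpha\le r/8$. Therefore
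$$
R(x)\le(1-1/a)^\alpha(1+1/a)\le e^{-(\alpha-1)/a}\le1 .
$$
On $A_t$ we have $a\le3$, so there $R\le e^{1/3}(8/r)^{1/4}<3r^{-1/4}$. Now (13) gives $1-t\le1-(1-3r^{-1/4})\nu(A_t)$. ∎

**Lemma A.3.** *Let $N=b+1$, and let $\omega$ be a distribution on $\mathbb Z^d$ with $m=N\omega(0)\ge1$. Let $Q$ be the law of a uniform shuffle of the point $0$ and $b$ independent draws from $(N\omega-\delta_0)/b$. Then $H^2(Q,\omega^{\otimes N})\le e/m^2$.*

*Proof.* Put $f(z)=\mathbf 1\{z=0\}/\omega(0)-1$. Under $\omega$ it has mean zero and variance $(N-m)/m$. Write this variance as $b^2y$, so that $0\le by\le1/m\le1$.

Relative to $\omega$, the point mass has density $1+f$ and the noise has density $1-f/b$. The likelihood ratio of $Q$ is therefore
$$
\mathcal L(z_0,\dots,z_b)=\frac1N\sum_a(1+f(z_a))\prod_{c\ne a}(1-f(z_c)/b).
$$
Separating the diagonal and off-diagonal terms in its square, under $\omega^{\otimes N}$,
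$$
\begin{aligned}
\mathbb E\mathcal L^2&=\frac1N(1+b^2y)(1+y)^b+\frac bN(1-by)^2(1+y)^{b-1}\\
&=(1+y)^{b-1}\{1-(b-1)y+b^2y^2\}.
\end{aligned}
$$
Now $(1+y)^{b-1}\le e^{(b-1)y}\le e$, and $e^x(1-x)\le1$ for $0\le x\le1$. Hence $\mathbb E\mathcal L^2\le1+e/m^2$. Finally, $H^2(Q,\omega^{\otimes N})\le\mathbb E(\mathcal L-1)^2\le e/m^2$. ∎
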